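# The Log-Uniform Posterior Finds the Sparsest Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-uniform prior of variational dropout is credited with sparsifying neural networks. Hron, Matthews and Ghahramani [9] showed that it gives an improper posterior over the weights, which seemed to rule out a Bayesian or minimum description length explanation. We determine what exact Bayesian inference with this prior does in a ReLU classifier of any depth $L$. The predictions have a proper limit as the truncation of the prior is removed. As the width $m$ grows, the evidence of a dataset is $(c+o(1))\,m^{-\lambda^*}$, where $\lambda^*$ is the minimum of
$$(1-1/L)\times(\text{number of weights})-(\text{number of hidden units})$$
over all networks that fit the data. Magnitude pruning of a posterior sample attains this minimum with probability tending to one, and we give the limiting posterior explicitly. If the range of log-magnitudes is of order $m^{1-1/L}$, the minimum is over arbitrary real weights. For the untruncated prior it is over a class of logical circuits. We also prove a generalisation bound that is uniform in the width.

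## 1 Introduction

Variational dropout [12] gives every weight of a neural network the improper prior $p(w)\propto 1/|w|$. The choice was motivated by a minimum description length (MDL) argument, since this is roughly the uniform distribution over floating point numbers. The algorithm was later found to remove most of the weights of a network [17]. However, the posterior is generally improper [9]. Truncating the prior [19] does not obviously help, because the posterior moments of a weight depend on how the endpoints diverge [10]. This leaves open whether the prior defines any coherent inference, and whether that inference prefers sparse networks.

We answer both questions for deep ReLU classifiers. In Section 2, we show that the predictions converge although the weights do not. Section 3 contains the main result: in a wide network, Bayesian inference with this prior is exact minimisation of a weighted count of weights and units. The prior is independent across weights and has no atom at zero, yet conditioning on the data selects a minimal architecture. Section 4 gives guarantees at finite width and returns to variational dropout.

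Known wide limits of Bayesian networks are Gaussian processes [8, 15, 18], stable processes [14, 18], or mixtures of Gaussian processes whose underlying networks can be compressible [13]. Our limit is of a different kind. Whenever $\lambda^*>0$, the data have probability zero under the limiting prior, and the posterior is decided by the least unlikely rare event. Heavy-tailed priors are known to give near-minimax contraction rates [1, 6], but those results do not identify the selected network. A relation between the prior probability of a function and its complexity was proposed in [22]. It has been studied for discrete networks of depth two [16], and established up to polynomial factors for mean-field networks on the Boolean cube [21]. We obtain the exact exponent, the leading constant and the posterior itself.

## 2 Improper prior and proper predictions

Let $f_W(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x))$, where $\phi(z)=\max(z,0)$, $L\ge2$, every hidden layer has $m$ units, and the output is a scalar. Inputs $x\in\mathbb R^d$ have $x_1=1$, which supplies a bias. Labels $y\in\{\pm1\}$ have likelihood $p(y\mid x,W)=1/(1+e^{-yf_W(x)})$. For a dataset $S$ of $n$ pairs, $\ell_S$ denotes the product of the likelihoods, and the evidence $Z$ is its prior expectation.

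The weights are independent with density $1/(2T|w|)$ on $e^{-T/2}\le|w|\le e^{T/2}$. Equivalently, the weight on an edge $a$ is
$$w_a=e^{T/2}\,\varepsilon_a e^{-\omega u_a},\qquad \omega:=\rho T,\qquad \rho:=m^{-(1-1/L)},\tag{1}$$
where $\varepsilon_a$ is a uniform sign and $u_a$ is uniform on $[0,1/\rho]$. We call $\xi_a=(\varepsilon_a,u_a)$ the *mark* of the edge. The law of the marks does not depend on $T$.

For a set $H$ of marked edges, let $g_H^\omega$ be the network with weights $\varepsilon_ae^{-\omega u_a}$ on $H$ and zero elsewhere. Put $F_H^\omega=\operatorname{sign}g_H^\omega\in\{-1,0,1\}$. When $H$ contains all edges, $f_W=e^{LT/2}g^\omega_H$.

As $\omega\to\infty$, every sum is dominated by its largest term, as in tropical algebra. The *cost* of a path is the sum of its $u_a$. Marks are *generic* if distinct paths from the input layer to the same unit have distinct costs, which holds almost surely. For generic marks, define $F_H^\infty(x)$ as follows.

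- An input with $x_i\neq0$ is active and has cost zero.
- An active unit of cost $c$ sends an *offer* along each outgoing edge $a\in H$. The offer has cost $c+u_a$ and sign $\varepsilon_a$, multiplied by $\operatorname{sign}x_i$ if the unit is input $i$.
- Every unit accepts its cheapest offer. A hidden unit becomes active, with that cost, if the offer is positive.
- $F^\infty_H(x)$ is the sign of the offer accepted by the output, or zero if there is none.

**Proposition 1.** *For generic marks and any $x$, $F_H^\omega(x)=F_H^\infty(x)$ for all large $\omega$. If $m$ is fixed and $T\to\infty$, then $p(y\mid x,W)$ converges almost surely. For every dataset, $Z$ has a positive limit, the posterior of the marks converges in total variation, and the predictive probabilities converge.*

Proofs are given in Appendix A. We write $T=\omega=\infty$ for the limiting model. There is no conflict with [9, 10]: the weights escape to zero or infinity, but the ratios of their log-magnitudes retain the information in the data.

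One real pathology remains. At $\omega=\infty$ the network sees only the signs of its inputs. This loses nothing on binary data, while real-valued data require a finite $\omega$. We treat both cases together.

## 3 Evidence and posterior of a wide network

A *circuit* is a finite, possibly empty, union of input–output paths in a network of depth $L$ and any width. If $H$ has $|H|$ edges and $v(H)$ hidden units, define its *description length*
$$\lambda(H):=\Big(1-\frac1L\Big)|H|-v(H).$$
Rescaling a ReLU unit does not change the function. Thus $\lambda(H)$ is the number of parameters modulo rescaling, less $|H|/L$. Exponents of this form govern subgraph counts in sparse random graphs [11, 20], and we borrow methods from that subject.

A path of $H$ is *bare* if its hidden units meet no other edge of $H$. Bare paths contribute nothing to $\lambda$. Together they compute a linear combination of the $2d$ functions $\phi(\pm x_i)$. We write $H^\circ$ for $H$ without its bare paths, and call $H$ *reduced* if $H=H^\circ$.

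A marked circuit *fits* $S$ if $F_H^\omega(x)=y$ for all $(x,y)\in S$, with generic marks required when $\omega=\infty$. Put
$$\lambda^*:=\min\{\lambda(H): H\text{ fits }S\text{ for some marks}\}.$$
For finite $\omega$, this is the minimum over all real-weighted ReLU networks of depth $L$, because a common factor scales the weights into $[-1,1]$. It does not depend on $\omega$, and it is finite whenever the inputs are distinct. Lemma 1 shows that the smallest number $s^*$ of non-zero weights in a fitting network satisfies $\lambda^*\le s^*\le3L^2\lambda^*+2dL$.

Let $H_t$ be the union of the input–output paths on which every $u_a\le t$. This is ordinary magnitude pruning: delete the weights with $|w_a|<e^{T/2-\omega t}$, then discard the edges that are no longer on any input–output path.

To describe the limit, let $\nu$ be the product of a uniform sign and Lebesgue measure on $[0,\infty)$. Let $\mathcal N$ be a Poisson process of marked bare paths, with intensity $\nu^{\otimes L}$ at each input. For a marked circuit $K$, the sign $F^\omega_{K\cup\mathcal N}(x)$ is almost surely well defined. Indeed, the output converges absolutely when $\omega<\infty$, and only finitely many paths have cost below any given level. Define the measure
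$$M(K,\mathrm d\xi,\mathrm d\mathcal N):=\frac{\mathbf 1\{K\cup\mathcal N\text{ fits }S\}}{|\operatorname{Aut}K|}\;\nu^{\otimes K}(\mathrm d\xi)\,\mathbb P(\mathrm d\mathcal N).\tag{2}$$
Here $K$ ranges over the finitely many reduced circuits with $\lambda(K)=\lambda^*$, up to relabelling of hidden units. The group $\operatorname{Aut}K$ consists of the permutations of its hidden units that preserve $K$.

**Theorem 1.** *Fix $L\ge2$, $\omega\in(0,\infty]$, and a dataset $S$ that some circuit fits. Let $T=\omega m^{1-1/L}$, $t=(\log m)^2$ and $m\to\infty$.*

*(a) The total mass $c$ of $M$ is positive and finite, and*
$$Z=(c+o(1))\,m^{-\lambda^*}.$$

*(b) With posterior probability tending to one, $H_t$ fits $S$ and $\lambda(H_t)=\lambda^*$. For every $(x,y)$, the posterior mean of $|p(y\mid x,W)-\mathbf 1\{F^\omega_{H_t}(x)=y\}|$ tends to zero.*

*(c) The posterior law of the marked circuit $H_t^\circ$, up to relabelling, converges in total variation to the $(K,\xi)$-marginal of $M/c$. The predictive probability of $y$ at $x$ converges to $M(F^\omega_{K\cup\mathcal N}(x)=y)/c$.*

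Part (a) is an MDL identity: the Bayesian code length $-\log Z$ equals $\lambda^*\log m+O(1)$. Part (b) says that a sample from the posterior contains an optimal description, and that a threshold independent of the data extracts it.

For example, take $L=2$ and $\omega<\infty$. A hidden unit with $r$ incoming weights contributes $(r-1)/2$ to $\lambda$. Suppose the inputs are $(1,z)$ with distinct $z>0$, and the labels change $q\ge1$ times as $z$ increases. Bare paths supply an affine function, and $q-1$ kinks are necessary and sufficient. Hence $Z$ has order $m^{-(q-1)/2}$, and $H_t^\circ$ has exactly $q-1$ hidden units in the limit.

The limit also explains how impropriety is resolved. For finite $\omega$, the substitution $w=\varepsilon e^{-\omega u}$ turns $\nu$ into $\mathrm dw/(2\omega|w|)$ on $[-1,1]$. Thus (2) is again a posterior under an improper log-uniform prior, now on a minimal architecture. The divergence in [9, Proposition 1] requires a likelihood that stays positive when some weight is set to zero. In a minimal reduced circuit every weight is indispensable, and the proof shows that the likelihood vanishes polynomially at zero.

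**Remark 1.** *Theorem 1 holds with the same $c$ and $M$ if the range of $|w|$ is $[e^{(\kappa-1)T},e^{\kappa T}]$ for any fixed $\kappa\in(0,1)$. It also holds if the units beyond the first layer have biases drawn from the same prior.*

The scale $T\asymp m^{1-1/L}$ is modest. Single precision numbers have $T\approx176$, which gives $\omega\approx1.8$ at $L=3$ and $m=1000$. Our error estimates, however, need much larger widths than this.

## 4 Generalisation at every width

The usual bound on the error of posterior sampling is of order $-\log Z/n$. By Theorem 1 it diverges with the width whenever $\lambda^*>0$. The sparsity of the posterior removes this divergence, and does not require $T$ to be tuned precisely.

Suppose the data are independent and identically distributed with $\|x\|_\infty\le1$. The labels come from a teacher circuit $H^*$ of depth $L$, width at most $m$, and $s$ edges. Let $\gamma\in(0,1]$ and $Q:=4dnsL/\gamma$. Assume one of the following.

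**(R)** The teacher $f^*$ has weights in $[-1,1]$, $yf^*(x)\ge\gamma$ almost surely, and $2(d+s)^2L\log(Qm)\le\omega\le(Qm)^3$.

**(B)** The inputs lie in $\{0,1\}^d$ and $\omega=\infty$. There are signs and numbers $u^*_a\in[0,1]$ such that, almost surely, $y=F^\infty_{H^*}(x)$ for all generic marks with these signs and $u_a\in[u_a^*,u^*_a+\gamma]$.

Case (B) includes every layered Boolean circuit with $L-1$ layers of NOR gates. Carry the constant input forward by a chain of positive edges with $u^*=1$. Give every gate a positive edge from the chain with $u^*=1$, and negative edges from its arguments with $u^*=0$. Give the output a positive edge from the last gate with $u^*=0$, and a negative edge from the chain with $u^*=1$. With $\gamma=1/(2L)$, an active unit in layer $l$ has cost in $[l,l+\tfrac12]$, and an offer from an active argument always beats that from the chain. The size $s$ is linear in the number of gates and wires.

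**Theorem 2.** *There is a universal constant $C$ such that, under (R) or (B), a label drawn from the posterior predictive at a fresh input is wrong with probability at most*
$$\frac{C\,L^3(s+d)\log^2Q}{n},$$
*on average over $S$. If $m\ge Q^{CL^2}$ and $t=4800L^4s\log m$, then with posterior probability at least $1-2/m$, the pruned network $H_t$ fits $S$ and has $\lambda(H_t)<12s$.*

The error bound does not involve $m$. For comparison, the bound of [5] for a uniform prior on quantised weights grows linearly with the width.

None of this shows that variational dropout approximates the posterior. The standard argument that pseudorandom functions cannot be learned [7] gives an obstruction which applies to every efficient method.

**Remark 2.** *If pseudorandom functions exist, no algorithm running in time polynomial in $n,d,m,L$ can approximate the predictive probabilities at $T=\infty$ to within $0.1$ on all binary datasets.*

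## 5 Conclusion

The log-uniform prior defines a coherent Bayesian classifier, and in wide ReLU networks that classifier is an exact MDL procedure. Its evidence measures the size of the smallest fitting network, and its posterior samples can be pruned to such a network. The original intuition about the prior was therefore sound, even though the posterior over weights is improper. Our results concern exact inference for binary classification. Regression, an exact limit when depth grows with width, and the quality of variational approximations on benign data remain open.

## A Proofs

*Notation.* Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to the prior. We omit the superscript $\omega$ when it is fixed. A set of edges is *$t$-open* if all of them have $u_a\le t$. We put
$$\delta_t(x,y):=\big|p(y\mid x,W)-\mathbf 1\{F_{H_t}(x)=y\}\big|.$$

For edge sets $H'\subset H$ and finite $\omega$, we use the path bound
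$$|g_H(x)-g_{H'}(x)|\le\sum_{\pi\subset H,\ \pi\not\subset H'}|x_{i(\pi)}|\,e^{-\omega\operatorname{cost}(\pi)},\tag{3}$$
where $\pi$ runs over input–output paths and $i(\pi)$ is the input of $\pi$. It follows by induction over layers, since $\phi$ is 1-Lipschitz and $|\phi(z)|\le|z|$. A retained edge passes on the error at its source. A deleted edge contributes at most its absolute weight times the sum over all paths into its source.

*Proof of Proposition 1.* We claim that a unit receiving no offer has pre-activation zero for large $\omega$. We also claim that a unit whose cheapest offer has cost $c$ has pre-activation $(b+o(1))e^{-\omega c}$, where $b\ne0$ has the sign of that offer. Both claims follow by induction. Inactive hidden units output exactly zero for large $\omega$, and by genericity the cheapest offer dominates the other terms. This proves the first assertion.

If the output accepts an offer of cost $c$, then $f_W(x)=(b+o(1))e^{T(L/2-\rho c)}$, and $\rho c\neq L/2$ almost surely. Otherwise $f_W(x)=0$ eventually. Thus the likelihood converges to $0$, $1/2$ or $1$. On the event that every $\rho u_a>1/2$, which has positive probability, $\ell_S\to2^{-n}$. The remaining assertions follow by dominated convergence. $\square$

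### Counting circuits

An *ear* of a circuit $H$ is a directed path of $j\ge1$ edges outside $H$ with the following properties. It starts at an input or a hidden unit of $H$, it ends at the output or a hidden unit of $H$, and its $j-1$ interior units are not in $H$. Adding an ear gives a circuit and increases $\lambda$ by
$$(1-1/L)j-(j-1)=1-j/L.$$
The ear is *full* if $j=L$ and *short* otherwise. It is short exactly when it has a hidden endpoint. For given endpoints, the expected number of $t$-open ears is at most
$$m^{j-1}(\rho t)^j=t^jm^{-(1-j/L)}.\tag{4}$$

**Lemma 1.** *If $H'\subset H$ are circuits, then $H$ is obtained from $H'$ by successively adding ears. In particular, $\lambda(H)$ is a non-negative multiple of $1/L$. If $H$ is reduced, then $v(H)\le|H|\le3L^2\lambda(H)$, and $\lambda(H')<\lambda(H)$ whenever $H'\ne H$.*

*Proof.* Take an edge of $H\setminus H'$ and a path of $H$ through it. Follow this path in both directions until it first meets a hidden unit of $H'$, an input or the output. The segment is an ear of $H'$. Add it and repeat.

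If all added ears are full, they are bare paths of $H$. For reduced $H\ne H'$ this is impossible, so $\lambda(H')<\lambda(H)$.

Now build a reduced $H$ from the empty circuit. There are at most $L\lambda(H)$ short ears. Full ears have disjoint sets of hidden units, and each contains a hidden endpoint of a later short ear, since otherwise it would be bare. Hence there are at most twice as many full ears as short ones. This gives at most $3L\lambda(H)$ ears, each with at most $L$ edges. $\square$

**Lemma 2.** *If $k$ is a positive multiple of $1/L$ and $t\ge8L^2k$, then*
$$\mathbb P(\lambda(H_t)\ge k)\le m^{-k}(dt)^{6L^2k}.$$

*Proof.* Build $H_t$ by ears and stop when $\lambda$ first reaches or exceeds $k$. At most $Lk$ short ears have been used. Discard the full ears that are still bare. As in Lemma 1, what remains is a sequence of at most $3Lk$ ears, all $t$-open, with at most $3L^2k$ hidden units and total increment at least $k$.

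We bound the expected number of such sequences. Each ear has at most $(d+3L^2k)^2$ choices of endpoints, and different ears use different edges. In the product of the bounds (4), the powers of $m$ multiply to at most $m^{-k}$. With $A=(d+3L^2k)^2t^L$, the expectation is therefore at most
$$m^{-k}\sum_{r=1}^{3Lk}A^r\le m^{-k}(2A)^{3Lk}.$$
Finally, $d+3L^2k\le dt/2$, so $2A\le(dt)^{2L}$. $\square$

### Pruning preserves predictions

The data may have very small evidence, so pruning must succeed outside an event of even smaller probability. The danger is that the large weights cancel and the small ones decide the sign. We exclude this by finding a path whose contribution can be varied on its own.

A *$t$-anchor* is a path from input 1 to the output with all signs positive and all $u_a\le t/(2L)$. Suppose a circuit $H$ has a bare $t$-anchor whose last mark $u$, given all other marks, is uniform on $[0,t/(2L)]$. The anchor adds $e^{-\omega\operatorname{cost}}\ge e^{-\omega t/2}$ to the output. Thus $g_H(x)$ decreases in $u$ at rate at least $\omega e^{-\omega t/2}$, and conditionally
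$$\mathbb P(|g_H(x)|\le\eta)\le\frac{4L}{\omega t}\,\eta\,e^{\omega t/2}.\tag{5}$$

**Lemma 3.** *Let $\omega\in(0,\infty]$ and let $k$ be a positive multiple of $1/L$. If $400L^4k\le t\le1/\rho$ and $\omega t\ge4L\log(3m\|x\|_1)$, then*
$$\mathbb E\big[\delta_t(x,y)\,\mathbf 1\{\lambda(H_t)<k\}\big]\le e^{-t/(512L^2)}+2e^{-\omega t/4}.$$

*Proof.* It suffices to treat finite $\omega$. The circuit $H_t$ does not depend on $\omega$, so the infinite case follows from Proposition 1 and dominated convergence.

Put $G=\lfloor t/(8L^2)\rfloor$, so that $G\ge t/(16L^2)$ and $G\le m$. Choose $G$ disjoint groups of hidden units, each with $m'=\lfloor m/G\rfloor\ge m/(2G)$ units in every hidden layer. An edge is eligible for an anchor with probability $p=\rho t/(4L)\ge2GL\rho$. If $X$ counts the anchors within one group, then
$$m'p\ge L,\qquad \mathbb EX=(m')^{L-1}p^L\ge1.$$

Consider two paths from input 1 that agree exactly on a proper subset $I$ of the hidden layers. They share at most $|I|$ edges. To see this, pick a layer where they differ. Map each shared edge before it to its later endpoint, and each shared edge after it to its earlier endpoint. This is an injection into $I$. Consequently,
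$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_I(m'p)^{-|I|}+\frac1{\mathbb EX}\le\Big(1+\frac1L\Big)^{L-1}+1<4.$$
Each group thus contains an anchor with probability at least $1/4$, independently of the others. By Chernoff's bound, at least $G/8\ge3L^2k$ groups do so, except with probability $e^{-G/32}\le e^{-t/(512L^2)}$.

If $\lambda(H_t)<k$, then $H_t^\circ$ has fewer than $3L^2k$ hidden units by Lemma 1. One of these anchors is then bare in $H_t$. We can select it using only the signs and the indicators of $u_a\le t$ and $u_a\le t/(2L)$. Given this information, the $u_a$ are independent and uniform on their respective intervals. Hence (5) applies. With $\eta=e^{-3\omega t/4}$, it gives $|g_{H_t}(x)|>\eta$ except with probability $e^{-\omega t/4}$.

Every path not contained in $H_t$ has cost above $t$. By (3),
$$|e^{-LT/2}f_W(x)-g_{H_t}(x)|\le\|x\|_1m^{L-1}e^{-\omega t}\le\eta/2.\tag{6}$$
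Outside the exceptional events, $f_W(x)$ therefore has sign $F_{H_t}(x)$. Since $LT/2\ge\omega t$, we also have $|f_W(x)|\ge e^{\omega t/4}/2$. Then $\delta_t(x,y)\le e^{-|f_W(x)|}\le e^{-\omega t/4}$. Adding the three contributions proves the lemma. $\square$

The limiting network has the same property.

**Lemma 4.** *Fix a circuit $K$, an input $x$ and $\omega\in(0,\infty]$. There are $A,\alpha>0$ such that, for all generic marks on $K$ and all $r\ge0$, deleting the edges with $u_a>r$ from $K\cup\mathcal N$ changes the sign at $x$ with probability at most $Ae^{-\alpha r}$.*

*Proof.* We may assume $r\ge1$. The number of $r$-anchors in $\mathcal N$ is Poisson with mean $(r/(4L))^L$. One therefore exists except with exponentially small probability.

Suppose $\omega=\infty$. By induction over layers, the deletion does not change the offers of cost at most $r$ at any unit. An anchor sends such an offer to the output, so the sign is unchanged.

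Suppose $\omega<\infty$. By (3), the expected absolute change in the output is at most
$$\|x\|_\infty\big(|K|^L+dL\omega^{-L}\big)e^{-\omega r}.$$
By Markov's inequality, the change exceeds $e^{-3\omega r/4}$ with probability $O(e^{-\omega r/4})$. Given the number of anchors, their marks $u_a$ are independent and uniform. If there is an anchor, (5) shows that the pruned output has magnitude at most $e^{-3\omega r/4}$ with probability $O(e^{-\omega r/4})$. Outside these events the sign is unchanged. $\square$

### The wide limit

*Proof of Theorem 1.* Constants in this proof may depend on $S$, $L$, $d$, $\omega$ and the test input. By Lemma 1, only finitely many circuits $K$ occur in (2).

*Step 1: $c$ is finite.* If $\lambda^*=0$, only the empty circuit occurs and $c\le1$. Otherwise fix $K$, generic marks on it, and $r<\max_{a\in K}u_a$. Deleting the edges with $u_a>r$ leaves a proper subcircuit of $K$, finitely many bare paths, and edges that do not affect the output. By Lemma 1 the remaining circuit has $\lambda<\lambda^*$, so it cannot fit $S$. If $K\cup\mathcal N$ fits $S$, the deletion must have changed a sign at some training input. Lemma 4 gives
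$$\mathbb P(K\cup\mathcal N\text{ fits }S\mid\xi)\le A\exp\Big(-\alpha\max_{a\in K}u_a\Big)$$
for suitable $A,\alpha>0$. This is integrable with respect to $\nu^{\otimes K}$.

*Step 2: $c$ is positive.* Take a marked circuit $H$ that fits $S$ and has $\lambda(H)=\lambda^*$. Adding a constant to all $u_a$ preserves the output signs, so assume all $u_a>0$. The circuit still fits on a small compact neighbourhood of these marks, with a uniform positive margin if $\omega<\infty$.

Let $\mathcal N_r$ denote the $r$-open paths of $\mathcal N$. For large $r$, with positive probability $\mathcal N_r$ consists exactly of the bare paths of $H$, with marks in this neighbourhood. The process $\mathcal N\setminus\mathcal N_r$ is independent of that event. If $\omega=\infty$, it cannot affect the training outputs once $r$ exceeds all path costs in $H$. If $\omega<\infty$, its expected absolute contribution is $O(e^{-\omega r})$. For large $r$ it is then below the margin at all training inputs with probability at least $1/2$. The allowed marks on $K=H^\circ$ have positive measure, so $c>0$.

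*Step 3: reduction to minimal circuits.* Apply Lemmas 2 and 3 with $k=\lambda^*+1/L$ and $t=(\log m)^2$. Their hypotheses hold for large $m$. They give, for every fixed $(x,y)$,
$$\mathbb P(\lambda(H_t)>\lambda^*)=o(m^{-\lambda^*}),\qquad\mathbb E\,\delta_t(x,y)=o(m^{-\lambda^*}).\tag{7}$$
We have $|\ell_S-\mathbf 1\{H_t\text{ fits }S\}|\le\sum_{(x,y)\in S}\delta_t(x,y)$, and no circuit with $\lambda<\lambda^*$ fits. Hence
$$\mathbb E\big|\ell_S-\mathbf 1\{H_t\text{ fits }S,\ \lambda(H_t)=\lambda^*\}\big|=o(m^{-\lambda^*}).\tag{8}$$

*Step 4: the bare paths are Poisson.* Fix a copy in the network of one of the circuits $K$. Condition on its marks, assuming it is $t$-open. Let $B$ be the set of $t$-open input–output paths that avoid the hidden units of $K$. It is independent of the conditioning.

A path that meets a hidden unit of $K$ without being contained in $K$ includes a short ear of $K$. By (4), some short ear is $t$-open with probability $O(t^Lm^{-1/L})$.

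Two distinct paths with a common hidden unit form a non-empty reduced circuit with at most $2L$ edges, which has $\lambda\ge1/L$. The expected number $b_2$ of such ordered pairs in $B$ is therefore $O(t^{2L}m^{-1/L})$. If there is no such pair and no open short ear, then $H_t^\circ=K$ and the bare paths of $H_t$ are exactly $B$.

We use the following form of [2, Theorem 2]. Suppose each indicator $X_\pi$ in a finite family is independent of the family outside a neighbourhood $D_\pi\ni\pi$. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means, where
$$b_1=\sum_\pi\sum_{\pi'\in D_\pi}\mathbb EX_\pi\,\mathbb EX_{\pi'},\qquad b_2=\sum_\pi\sum_{\pi'\in D_\pi\setminus\{\pi\}}\mathbb E[X_\pi X_{\pi'}].$$
Take $X_\pi=\mathbf 1\{\pi\in B\}$, and let $D_\pi$ consist of the paths sharing a hidden unit with $\pi$. Then $b_1=O(t^{2L}/m)$, and $b_2$ was bounded above. The expected number of paths of $B$ from each input is $t^L(1-O(1/m))$. Given which edges are open, the marks on disjoint open paths are independent, with law $\nu/t$ restricted to $u\le t$.

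It follows that we can couple the network with $\mathcal N$ so that $H_t^\circ=K$ and the marked bare paths of $H_t$ equal $\mathcal N_t$, except with probability $O(t^{2L}m^{-1/L})$. The bound is uniform in the marks on $K$.

*Step 5: summation over copies.* The network contains $(1+O(1/m))\,m^{v(K)}/|\operatorname{Aut}K|$ copies of $K$. The events that $H_t^\circ$ equals a given copy are disjoint. On $\{\max_au_a\le t\}$, the marks of a copy have law $\rho^{|K|}\nu^{\otimes K}$, and $m^{v(K)}\rho^{|K|}=m^{-\lambda^*}$.

Let $\psi$ be a $[0,1]$-valued measurable function of marked circuits that is invariant under relabelling. Step 4 gives
$$m^{\lambda^*}\,\mathbb E\big[\psi(H_t^\circ)\mathbf 1\{H_t^\circ\cong K,\ H_t\text{ fits }S\}\big]=\int_{\max_a u_a\le t}\frac{\psi(K,\xi)\,\mathbb P(K\cup\mathcal N_t\text{ fits }S\mid\xi)}{|\operatorname{Aut}K|}\,\nu^{\otimes K}(\mathrm d\xi)+O\big(t^{|K|+2L}m^{-1/L}\big),$$
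because the domain of integration has measure $t^{|K|}$. By Lemma 4, replacing $\mathcal N_t$ by $\mathcal N$ costs $O(t^{|K|}e^{-\alpha t})$. By Step 1, extending the integral to all marks costs $o(1)$. Summing over $K$ and using (8),
$$m^{\lambda^*}\,\mathbb E[\ell_S\,\psi(H_t^\circ)]=\int\psi\,\mathrm dM+o(1),$$
uniformly in $\psi$.

The choice $\psi=1$ proves (a). Dividing (7) and (8) by $Z$ proves (b). Uniformity in $\psi$ proves the convergence in total variation. For the predictive probability, use (7) to replace $p(y\mid x,W)$ by $\mathbf 1\{F_{H_t}(x)=y\}$. Then repeat Step 5, over the same circuits $K$, with this extra sign constraint. This proves (c). $\square$

*Proof of Remark 1.* Replace $e^{T/2}$ by $e^{\kappa T}$ in (1). After normalisation, a bias in layer $l\ge2$ has magnitude at most $e^{-(l-1)\kappa T}$. In the limit $T\to\infty$ it acts as one more offer, so the likelihood still converges almost surely. For $t=(\log m)^2$ and large $m$, we have $\kappa T\ge\omega t$. The biases then add at most $Lm^{L-1}e^{-\omega t}$ to the left side of (6), which remains below $\eta/2$, and the output scale $e^{L\kappa T}$ is still at least $e^{\omega t}$. Thus the conclusion of Lemma 3 holds for large $m$. The rest of the proof involves only the marks. $\square$

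### Finite width

*Proof of Theorem 2.* We first show that, for almost every sample,
$$Z\ge Z_0:=(Q^{5L}m^4)^{-s}.\tag{9}$$
Fix a copy of $H^*$ in the network and put $\theta=1/(2(d+s)^2)$. By (4), with probability at least $1/2$ it has no $\theta$-open ear. This event is independent of the marks on $H^*$. On it, every path not contained in $H^*$ has cost above $\theta$. By (3), for finite $\omega$,
$$|e^{-LT/2}f_W(x)-g_{H^*}(x)|\le dm^{L-1}e^{-\omega\theta}.\tag{10}$$

In case (R), the right side is at most $\gamma/4$. Require each normalised weight on $H^*$ to be within $\eta=\gamma/(4Ls^L)$ of the teacher's. There are at most $s^L$ paths in $H^*$, so replacing one layer at a time changes the output by at most $L\eta s^L=\gamma/4$ in total. The normalised weights have density at least $1/(2T)$ on $e^{-T}\le|w|\le1$, and $e^{-T}\le Q^{-8L}\le\eta/4$. Each requirement therefore has probability at least $\eta/(4T)\ge Q^{-4L}m^{-4}$. When all hold, $yf_W(x)\ge e^T\gamma/2\ge2n$ on the sample, so $\ell_S\ge1/2$. This proves (9).

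In case (B), require the teacher's signs and $u_a\in\frac{\theta}{2L}[u_a^*,u_a^*+\gamma]$. Each edge complies with probability $\rho\theta\gamma/(4L)\ge Q^{-2}m^{-1}$. Scaling all $u_a$ does not change $F^\infty_{H^*}$, and almost surely all paths of $H^*$ now have cost below $\theta<1$. Letting $\omega\to\infty$ in (10) shows that $yf_W(x)\to\infty$ on the sample. Thus $\ell_S=1$, and (9) follows again.

Write $\operatorname{err}(W)=1-\mathbb E_{(x,y)}\,p(y\mid x,W)$. We bound its posterior mean in two ranges of width. Let $C_1$ be a large universal constant.

*Case $m<Q^{C_1L^2}$.* This is the usual Occam argument, as in [5]. For fixed marks, $\mathbb E_S\,\ell_S=(1-\operatorname{err}(W))^n$. By (9), the posterior mass of $\{\operatorname{err}>\epsilon\}$ is on average at most $e^{-\epsilon n}/Z_0$. Taking $\epsilon=\log(n/Z_0)/n$ bounds the mean error by $\epsilon+1/n=O(L^2s\log Q/n)$.

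*Case $m\ge Q^{C_1L^2}$.* Now $Z\ge m^{-5s}$. Take $k=12s$ and $t=4800L^4s\log m$. For $C_1$ large enough, $(dt)^{6L^2}\le\sqrt m$, and in particular $t\le1/\rho$. Since $\omega\ge1$, Lemmas 2 and 3 apply. For all $\|x\|_\infty\le1$, they give
$$\mathbb P(\lambda(H_t)\ge k)\le m^{-6s},\qquad(n+1)\,\mathbb E\big[\delta_t(x,y)\mathbf 1\{\lambda(H_t)<k\}\big]\le m^{-6s}.\tag{11}$$
If $H_t$ does not fit $S$, then $\ell_S\le\sum_{(x,y)\in S}\delta_t(x,y)$. Dividing (11) by $Z$ proves the second assertion of the theorem.

Suppose $\lambda(H_t)<k$. By Lemma 1, after merging bare paths, $F_{H_t}$ is the sign of a ReLU network of depth $L$ with at most $N=3L^2k+2dL$ weights. In case (B), this uses Proposition 1 on the finite set of inputs.

There are at most $(1+L(N+d)^2)^N$ graphs for such networks, and each gives a class of VC dimension $O(NL\log N)$ [3]. Let $\Pi$ be the largest number of error patterns that these networks produce on $2n$ labelled points. By Sauer's lemma,
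$$\log\Pi=O\big(L^3(s+d)\log^2Q\big).$$
For $\epsilon n\ge8$, the probability that some network in the class fits $S$ and has error above $\epsilon$ is at most $2\Pi\,2^{-\epsilon n/2}$ [4]. This is at most $1/n$ for some $\epsilon=O(L^3(s+d)\log^2Q/n)$.

Take a sample outside this exceptional event. If $H_t$ fits $S$ and $\lambda(H_t)<k$, then $\operatorname{err}(W)\le\epsilon+\mathbb E_{(x,y)}\delta_t(x,y)$. Together with (11), this gives
$$\mathbb E[\ell_S\operatorname{err}(W)]\le\epsilon Z+2m^{-6s}.$$
Dividing by $Z$ and averaging over $S$, the mean error is at most $\epsilon+2/m+1/n$. Since $m\ge n$, the theorem follows. $\square$

*Proof of Remark 2.* The members of a pseudorandom function family on $\{0,1\}^{d-1}$ are computed by layered NOR circuits of polynomial size, which can be padded to a common depth. Take uniformly random inputs. By Theorem 2, polynomially many examples make the predictive error at most $0.1$. An efficient approximation to within $0.1$ would predict the value at a fresh input with error at most $0.2$. For a truly random function, every predictor has error at least $1/2-n2^{-(d-1)}$. The algorithm would therefore distinguish the family from a random function. $\square$
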